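Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# THE EXACT RATE OF CONVERGENCE OF TWO ITERATIVE METHODS FOR OPERATOR EQUATIONS IN HILBERT SPACE

**1.** Let $A$ be a bounded self-adjoint operator in a real Hilbert space $H$. Let $m>0$ and $M$ be the least and greatest points of its spectrum, and put $\kappa=M/m$. We study the equation

$$Ay=b, \tag{1}$$

whose solution is written $y^*$. Bessmertnykh (¹) introduced two processes for (1), related to steepest descent (²). The note (¹) proves that they converge geometrically, with ratios of the form $1-O(\kappa^{-4})$, and leaves the exact rate open.

Here that rate is found in two senses. First, for every operator with $m<M$ and every $k$, the worst relative error after $k$ steps lies between $q^k$ and $2.01\,q^k$, where $q=M/(M+2m)$ for the first process and $q=M/(M+m)$ for the second. Second, on every nonterminating trajectory the quotient of successive errors has a limit, which we compute. Neither a spectral gap nor the existence of eigenvalues is assumed.

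**2.** Fix $\theta\in[1/2,1]$. Starting from any $y_0\in H$, put

$$y_{k+1}=y_k-\frac{x_k}{s_k},\qquad s_k=\mu_k+\theta\gamma_k, \tag{2}$$

$$x_k=Ay_k-b,\quad \mu_k=\frac{(Ax_k,x_k)}{(x_k,x_k)},\quad \Delta_k=Ax_k-\mu_kx_k,\quad \gamma_k=\frac{(A\Delta_k,\Delta_k)}{(\Delta_k,\Delta_k)}. \tag{3}$$

The two processes of (¹) correspond to $\theta=1/2$ and $\theta=1$. If $x_k=0$ or $\Delta_k=0$, then $y^*$ equals $y_k$ or $y_k-x_k/\mu_k$, respectively. We then say that the process terminates, and take all later approximations equal to $y^*$. Write $r_k=y_k-y^*$, so that $x_k=Ar_k$.

**Theorem 1.** *Let*

$$q=\frac{\theta M}{m+\theta M},\qquad C_\kappa=\kappa^{3(1-q)/2}.$$

*For every $y_0$ and every $k\ge0$,*

$$\|x_k\|\le q^k\|x_0\|,\qquad \|y_k-y^*\|\le C_\kappa\,q^k\,\|y_0-y^*\|. \tag{4}$$

*Here $C_\kappa<2.01$ for all $\kappa$, and $C_\kappa=1+O(\kappa^{-1}\ln\kappa)$ as $\kappa\to\infty$.*

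Theorems 3 and 6 of (¹) give the ratio $q+\varepsilon$, and only from an unspecified step onward. For broad classes of gradient methods in finite dimension, Li and Huang (³) obtain bounds with ratio $1-m/M_1$, where $M_1$ bounds the reciprocal steps; see also the account in (⁴). The a priori value $M_1=(1+\theta)M$ gives a ratio larger than $q$ whenever $m<M$. The weighted geometric mean used below has a counterpart in the analysis of the Barzilai–Borwein method by Yang and Yuan (⁴).

We first record some identities for a nonterminal step. The index $k$ is omitted, and $+$ marks step $k+1$. Put

$$u=x/\|x\|,\qquad z=\Delta/\|\Delta\|,\qquad \beta=\|\Delta\|/\|x\|.$$

The vectors $u,z$ are orthonormal, and $Au=\mu u+\beta z$. Hence $sx_+=\|x\|(\theta\gamma u-\beta z)$, which gives

$$s^2\|x_+\|^2=(\theta^2\gamma^2+\beta^2)\|x\|^2, \tag{5}$$

$$s^2(Ax_+,x_+)=\bigl(\theta^2\gamma^2\mu-(2\theta-1)\gamma\beta^2\bigr)\|x\|^2, \tag{6}$$

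$$\mu-\mu_+=\beta^2\,\frac{\mu+(2\theta-1)\gamma}{\theta^2\gamma^2+\beta^2}. \tag{7}$$

With $\alpha_j=(A^{-j}u,u)$ we also have

$$\frac{\|r-tx\|^2}{\|r\|^2}=1-\frac{t(2\alpha_1-t)}{\alpha_2}. \tag{8}$$

This expression decreases in $t$ on $[0,\alpha_1]$, and $1/s<1/\mu\le\alpha_1$.

*Proof of Theorem 1.* The matrix $\begin{pmatrix}\mu&\beta\\ \beta&\gamma\end{pmatrix}$ is a compression of $A$, so its eigenvalues satisfy $m\le\xi<\zeta\le M$. With $e=\mu-\xi>0$,

$$\gamma=\zeta-e,\qquad \beta^2=e(\zeta-\xi-e),\qquad s=\xi+\theta\zeta+(1-\theta)e.$$

Put $p=\theta\zeta/(\xi+\theta\zeta)\le q$. Since $p^2(\xi+\theta\zeta)\ge\theta\zeta-\xi$,

$$p^2s^2\ge\theta^2\zeta^2+2e(1-\theta)(\theta\zeta-\xi).$$

On the other hand,

$$\theta^2\gamma^2+\beta^2\le\theta^2\zeta^2+e\bigl((1-2\theta^2)\zeta-\xi\bigr).$$

The first right-hand side minus the second is $e(2\theta-1)(\zeta+\xi)\ge0$. By (5), $\|x_+\|\le q\|x\|$, which gives the first estimate in (4).

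Now put $S=\mu+\theta M$. Then $S\ge s$ and $S\ge(m+M)/2$. The monotonicity of (8) yields

$$\|r_+\|\le\|(I-A/S)r\|\le(1-m/S)\|r\|.$$

For $N=(Ax,x)^{1/2}$, identity (6) yields

$$N_+\le\frac{\theta\gamma}{\mu+\theta\gamma}\,N\le\frac{\theta M}{S}\,N.$$

Since $qm=(1-q)\theta M$, the inequality of the arithmetic and geometric means gives

$$\Bigl(1-\frac mS\Bigr)^{q}\Bigl(\frac{\theta M}{S}\Bigr)^{1-q}\le q\Bigl(1-\frac mS\Bigr)+(1-q)\frac{\theta M}{S}=q.$$

Thus each step multiplies $\|r\|^qN^{1-q}$ by at most $q$. As $m^{3/2}\|r\|\le N\le M^{3/2}\|r\|$, the second estimate in (4) follows.

Finally, $\ln\kappa\le\ln4.3-1+\kappa/4.3\le(\kappa+2)/4.3$, so

$$\ln C_\kappa=\frac{3\ln\kappa}{2+2\theta\kappa}\le\frac{3\ln\kappa}{\kappa+2}\le\frac3{4.3}<\ln2.01.\qquad∎$$

**3.** For small $k$ an estimate without the factor $C_\kappa$ is preferable. For $0\le w\le1$ put $S_w=(1-w)m+wM+\theta M$, and define $Q\ge 0$ by

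$$Q^2=\max_{0\le w\le1}\frac{(1-w)M^2(1-m/S_w)^2+wm^2(1-M/S_w)^2}{(1-w)M^2+wm^2}. \tag{9}$$

**Theorem 2.** *At every step $\|r_{k+1}\|\le Q\|r_k\|$. Moreover,*

$$Q\le1-\frac{m}{(1+\theta)M},\qquad\text{and, if } m<M,\qquad Q^2<1-(1-q^2)\frac{64m^3M^3}{(M+m)^6}. \tag{10}$$

For $\theta=1/2$ and $\theta=1$, the last expression in (10) is the square of the ratio obtained in (¹). Both of those estimates are therefore strictly improved for all $\kappa>1$ and $k\ge1$.

*Proof.* Let $\nu$ be the spectral measure of $u$. Choose $w$ so that $\hat\nu=(1-w)\delta_m+w\delta_M$ satisfies $\int\lambda^{-1}d\hat\nu=\alpha_1$. Both $\lambda$ and $\lambda^{-2}$ are convex functions of $1/\lambda$, so

$$\hat\mu:=\int\lambda\,d\hat\nu\ge\mu,\qquad \hat\alpha_2:=\int\lambda^{-2}d\hat\nu\ge\alpha_2.$$

Hence $t:=1/S_w\le1/s$, and (8) gives

$$\frac{\|r_+\|^2}{\|r\|^2}\le1-\frac{t(2\alpha_1-t)}{\hat\alpha_2}.$$

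The right-hand side is the fraction in (9). The first inequality in (10) follows from $(m+M)/2\le S_w\le(1+\theta)M$.

For the second we follow the computation in (¹). Let $w\in[0,1]$ be arbitrary and $\alpha_1=\int\lambda^{-1}d\hat\nu$. Put $K=(M+m)^2/(4mM)$. The Kantorovich inequality (²) gives $\hat\mu\alpha_1\le K$ and $\hat\alpha_2\le K\alpha_1^2$. Also $\alpha_1\ge1/\hat\mu$ and $0\le1-t\hat\mu\le q$. Therefore

$$\frac{t(2\alpha_1-t)}{\hat\alpha_2}\ge\frac{1-(1-t\hat\mu)^2}{\hat\mu^2\hat\alpha_2}\ge\frac{1-q^2}{K^3}.$$

When $m<M$, the first inequality is strict for $0<w<1$ and the second for $w=0,1$. Since the maximum in (9) is attained, (10) follows. ∎

**4.** We next show in what sense these estimates are unimprovable.

**Theorem 3.** *(a) For every $A$ with $m<M$ and every $k$,*

$$\sup_{y_0\ne y^*}\frac{\|x_k\|}{\|x_0\|}=q^k,\qquad q^k\le\sup_{y_0\ne y^*}\frac{\|r_k\|}{\|r_0\|}\le C_\kappa q^k.$$

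*(b) For each sufficiently large $\kappa$ there are an equation in $\mathbb R^3$ with $M/m=\kappa$ and an initial approximation such that*

$$\frac{\|r_k\|}{\|r_0\|}\ge\exp\Bigl(-\frac{(1+o(1))\,k}{(1+\theta)\kappa}\Bigr),\qquad 1\le k\le\tfrac18\ln\kappa,$$

*where $o(1)\to0$ as $\kappa\to\infty$, uniformly in $k$.*

Consider constants valid for all operators with a given $\kappa$. By (b) with $k=1$, the least one that can replace $Q$ is $1-(1+o(1))/((1+\theta)\kappa)$. By (b) with $k=\lfloor\frac18\ln\kappa\rfloor$, the least one that can replace $C_\kappa$ exceeds $1$ by a quantity of exact order $\kappa^{-1}\ln\kappa$. We do not determine these two optimal constants for a fixed $\kappa$.

*Proof.* (a) First let $A=\operatorname{diag}(m,M)$ and $x_0=(1,\varepsilon)$. While both coordinates of $x_j$ are nonzero, $\mu_j+\gamma_j=m+M$, and so

$$s_j=m+\theta M+(1-\theta)(\mu_j-m).$$

By (7), $0<\mu_j-m\le\varepsilon^2M$. If $m+\theta M\ge M$, then $s_j>M$. Otherwise $s_j<M$ for small $\varepsilon$. In either case neither coordinate ever vanishes.

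Each step multiplies the first coordinate by $1-m/s_j\ge q$. Both quotients in (a) are therefore at least $q^k(1+\varepsilon^2)^{-1/2}$.

For general $A$, take $x_0=e_1+\varepsilon e_2$, where $e_1,e_2$ are unit vectors in the spectral subspaces of $[m,m+\delta]$ and $[M-\delta,M]$. The squares of both quotients are rational functions of finitely many moments $(A^jx_0,x_0)$, $j\ge-2$. These functions are continuous at the moments of the diagonal example. Let $\delta\to0$ and then $\varepsilon\to0$. The upper bounds are Theorem 1.

(b) Take

$$M=1,\quad m=1/\kappa,\quad \delta=m^{1/12},\quad A=\operatorname{diag}(m,1-\delta,1),\quad x_0=(m,m^{2/3},m^{2/3}).$$

We show by induction, for $j\le\frac18\ln\kappa$, that the first coordinate of $x_j$ lies in $(0,m]$ and the other two are at least $h_j=4^{-j}m^{2/3}$.

If this holds for $j$, the first coordinate of $\Delta_j$ is at most $m$ in modulus, and the squares of the other two sum to at least $\delta^2h_j^2/2$. Consequently

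$$\max(1-\mu_j,\,1-\gamma_j)\le\delta+\frac{2m^2}{\delta^2h_j^2}=\delta\bigl(1+2\cdot16^jm^{5/12}\bigr)\le2\delta$$

for large $\kappa$, because $\frac18\ln16<\frac5{12}$. Thus $s_j\ge(1+\theta)(1-2\delta)\ge4/3$. All three multipliers $1-\lambda/s_j$ then lie in $[1/4,1)$, which completes the induction.

The first coordinate of $r_0$ is $1$, and $\|r_0\|=1+O(m^{4/3})$. The first coordinate of $r_k$ is at least $\bigl[1-m/((1+\theta)(1-2\delta))\bigr]^k$. This proves (b). ∎

**5.** We turn to an individual trajectory. Let $\nu_k$ be the spectral measure of $u_k$, and $K_k$ its support. The measure $d\nu_{k+1}$ is proportional to $(\lambda-s_k)^2d\nu_k$. Hence $K_{k+1}=K_k$, except that $s_k$ is deleted if it is an isolated point of $K_k$. The least point is never deleted, since $s_k>\mu_k$. For a nonterminating process define

$$\lambda_1=\min K_0,\qquad \lambda_2=\lim_{k\to\infty}\inf\bigl(K_k\setminus\{\lambda_1\}\bigr),\qquad \Lambda=\lim_{k\to\infty}\max K_k.$$

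Both limits are monotone. If no $s_k$ coincides with an isolated point of $K_0$, all three numbers are read off from $K_0$. If $\lambda_1$ is not isolated in $K_0$, then $\lambda_2=\lambda_1$.

**Theorem 4.** *Suppose that the process does not terminate. Let $g$ be the point of $[\lambda_2,\Lambda]$ nearest to $(\lambda_2+\Lambda-2\lambda_1)/(2\theta)$. Then $\mu_k\to\lambda_1$, $\gamma_k\to g$, and*

$$\lim_{k\to\infty}\frac{\|y_{k+1}-y^*\|}{\|y_k-y^*\|}=\frac{\theta g}{\lambda_1+\theta g}. \tag{11}$$

For $\theta=1/2$ and $\theta=1$, the normalized residuals follow eigenvalue iterations of Krasnosel'skii (⁵). The convergence of $\mu_k$ in these cases goes back to Pugachev (⁶), as reported in (¹). The convergence $\gamma_k\to M$ is announced in (¹) under spectral restrictions that are not stated. The later note (⁷) concerns the corrections in such iterations. I have not been able to consult (⁶) or (⁷), and cases of the assertion about $\gamma_k$ may occur there.

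The use of a monotone functional of the spectral measure is due to Akaike (⁸), and was carried over to Hilbert space in (⁹). Relaxed steepest descent and its connection with optimal design are treated in (¹⁰). For $\theta<1$, recursion (12) below is a perturbation of relaxed steepest descent for the operator $A-\lambda_1(1-\theta)^{-1}I$, which need not be positive.

*Proof.* **a) The residuals.** By (7), $\mu_k-\mu_{k+1}$ lies between two positive constant multiples of $\beta_k^2$. Thus $\mu_k$ decreases and $\sum\beta_k^2<\infty$.

Suppose that $\lim\mu_k=\lambda_1+3\varepsilon$ with $\varepsilon>0$. The spectral component of $x_k$ on $[\lambda_1,\lambda_1+\varepsilon]$ is nonzero, and each step multiplies its norm by at least $(\theta\gamma_k+2\varepsilon)/s_k$. By (5), $\|x_k\|$ is multiplied by at most $(\theta\gamma_k+\beta_k)/s_k$. This is impossible, since $\beta_k\to0$.

Hence $\mu_k\to\lambda_1$, the measures $\nu_k$ converge weakly to $\delta_{\lambda_1}$, and $\|r_k\|/\|x_k\|\to1/\lambda_1$. In view of (5), it remains to prove that $\gamma_k\to g$.

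**b) The corrections.** Let $\pi_k$ be the spectral measure of $z_k$, so that $d\pi_k=\beta_k^{-2}(\lambda-\mu_k)^2d\nu_k$. Its mean is $\gamma_k$. Denote its variance by $\sigma_k^2$, and put

$$\rho_k^2=\int(\lambda-s_k)^2d\pi_k=\sigma_k^2+(s_k-\gamma_k)^2,\qquad \tau_k=\frac{s_k\|\Delta_{k+1}\|}{\|\Delta_k\|}.$$

From (2) and (3),

$$\tau_kz_{k+1}=(s_kI-A)(z_k+\varepsilon_ku_k),\qquad \varepsilon_k=\frac{\mu_k-\mu_{k+1}}{\beta_k}=O(\beta_k).$$

For a polynomial $P$ we have $(P(A)u_k,z_k)=((P(A)-P(\mu_k))u_k,z_k)$. Its modulus is at most $\beta_k\max_{[m,M]}|P'|$. Therefore

$$\tau_k^2\int\lambda^j\,d\pi_{k+1}=\int\lambda^j(\lambda-s_k)^2\,d\pi_k+O(\beta_k^2),\qquad j=0,1,2. \tag{12}$$

In particular, $\tau_k^2-\rho_k^2\to0$.

Every weak limit point of $(\pi_k)$ is carried by $[\lambda_2,\Lambda]$. This is clear if $\lambda_2=\lambda_1$. Otherwise $K_k\setminus\{\lambda_1\}$ eventually stays at a fixed positive distance from $\mu_k$. Then $1-\nu_k\{\lambda_1\}=O(\beta_k^2)$, so $\mu_k-\lambda_1=O(\beta_k^2)$, and

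$$\pi_k\{\lambda_1\}\le(\mu_k-\lambda_1)^2/\beta_k^2\to0.$$

**c) A comparison of growth.** For any $\lambda',\lambda''\in\{\lambda_2,\Lambda\}$, equal or not,

$$\liminf_{k\to\infty}\bigl(|s_k-\lambda'|\,|s_k-\lambda''|-\rho_k^2\bigr)\le0. \tag{13}$$

Suppose not. Then for some $\varepsilon>0$ and all $k\ge k_0$, both distances exceed $\varepsilon$ and

$$(|s_k-\lambda'|-\varepsilon)(|s_k-\lambda''|-\varepsilon)\ge(1+\varepsilon)\tau_k^2.$$

Increasing $k_0$ if necessary, choose a closed interval $J$ in the $\varepsilon$-neighborhood of $\lambda'$ with $\lambda_1\notin J$ and $\nu_{k_0}(J)>0$. Let $E(J)$ be the corresponding spectral projection. Since $\mu_k\to\lambda_1$, there are $c,c'>0$ such that, for large $k$,

$$\|\Delta_k\|\ge c\|E(J)x_k\|\ge c'\prod_{j=k_0}^{k-1}\frac{|s_j-\lambda'|-\varepsilon}{s_j}.$$

The same bound holds for $\lambda''$. Multiply the two bounds and compare with

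$$\|\Delta_k\|^2=\|\Delta_{k_0}\|^2\prod_{j=k_0}^{k-1}\frac{\tau_j^2}{s_j^2}.$$

It follows that $(1+\varepsilon)^{k-k_0}$ is bounded, a contradiction.

**d) An almost monotone quantity.** Put

$$L_k=\int\lambda^2d\pi_k-2\mu_k\gamma_k-\theta\gamma_k^2,\qquad V_k=\int\bigl((\lambda-s_k)^2-\rho_k^2\bigr)^2d\pi_k.$$

Fix $\eta>0$, consider a large $k$ with $\rho_k\ge\eta$, and omit the index. By (12), the first two moments of $\pi_+$ differ by $O(\beta^2)$ from those of the probability measure $d\pi'=\rho^{-2}(\lambda-s)^2d\pi$. Let $\gamma'$ be the mean of $\pi'$. Then

$$\int(\lambda-s)^2d(\pi'-\pi)=\frac V{\rho^2},\qquad \gamma'-\gamma=\frac1{\rho^2}\int(\lambda-\gamma)\bigl((\lambda-s)^2-\rho^2\bigr)d\pi.$$

By the Cauchy–Schwarz inequality, $(\gamma'-\gamma)^2\le\sigma^2V/\rho^4$. Using $s=\mu+\theta\gamma$ and $\mu_+-\mu=O(\beta^2)$, we obtain

$$L_+-L=\frac V{\rho^2}-\theta(\gamma'-\gamma)^2+O(\beta^2)\ge\frac{\rho^2-\theta\sigma^2}{\rho^4}\,V-O(\beta^2).$$

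The numerator $\rho^2-\theta\sigma^2$ is at least $(1-\theta)\rho^2$ if $\theta<1$, and equals $\mu^2$ if $\theta=1$. Thus, with positive constants depending on $\eta$,

$$L_{k+1}-L_k\ge c_1V_k-c_2\beta_k^2,\qquad (\gamma_{k+1}-\gamma_k)^2\le c_3(V_k+\beta_k^2). \tag{14}$$

We claim that either $\rho_k\to0$ or $\liminf\rho_k>0$. For $\theta=1$ this follows from $\rho_k\ge\mu_k\ge m$. For $\theta<1$ put

$$\tilde L_k=L_k+\frac{\mu_k^2}{1-\theta}=\sigma_k^2+\frac{(s_k-\gamma_k)^2}{1-\theta},\qquad\text{so that}\qquad \rho_k^2\le\tilde L_k\le\frac{\rho_k^2}{1-\theta}.$$

If $\rho_k\not\to0$, then for some $\eta>0$ we have $\tilde L_k\ge2\eta^2/(1-\theta)$ infinitely often. As long as $\tilde L_k\ge\eta^2/(1-\theta)$, we have $\rho_k\ge\eta$, and by (14) $\tilde L_k$ falls by at most $O(\beta_k^2)$ in one step. Start at a sufficiently late index and use $\sum\beta_k^2<\infty$. Then $\tilde L_k$ never falls below $\eta^2/(1-\theta)$, which proves the claim.

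**e) Convergence of $\gamma_k$ and $\rho_k$.** If $\rho_k\to0$, then $\theta<1$ and $s_k-\gamma_k\to0$, so $\gamma_k\to\lambda_1/(1-\theta)$.

Suppose now that $\liminf\rho_k>0$. The sequence $L_k$ is bounded, so (14) gives

$$L_k\to\ell,\qquad V_k\to0,\qquad \gamma_{k+1}-\gamma_k\to0.$$

The limit points of $\gamma_k$ therefore fill a closed interval $\Gamma$. For $\gamma\in\Gamma$, take a subsequence along which $\gamma_k\to\gamma$ and $\pi_k\to\pi$ weakly. Along it, $s_k,\sigma_k^2,\rho_k^2$ tend to

$$s=\lambda_1+\theta\gamma,\qquad \sigma^2=\ell+2\lambda_1\gamma-(1-\theta)\gamma^2,\qquad \rho^2=\sigma^2+(s-\gamma)^2>0.$$

These are continuous functions of $\gamma$ alone. Since $V_k\to0$, the measure $\pi$ is carried by the two points $s\pm\rho$.

Assume that $\Gamma$ is not a single point. The polynomial $\sigma^2$ is nonconstant, so it vanishes at no more than two points of $\Gamma$. At every other $\gamma\in\Gamma$, both $s-\rho$ and $s+\rho$ carry mass, and hence

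$$\lambda_2\le s-\rho,\qquad s+\rho\le\Lambda.$$

By continuity these inequalities hold throughout $\Gamma$. By (13) with $\lambda'=\lambda_2$ and $\lambda''=\Lambda$, both become equalities at some $\bar\gamma\in\Gamma$.

For every $\gamma\in\Gamma$,

$$h(\gamma):=(\lambda_2+\Lambda-2\lambda_1)\gamma-\theta\gamma^2-\lambda_2\Lambda-\ell=\int(\lambda-\lambda_2)(\Lambda-\lambda)\,d\pi\ge0.$$

At $\bar\gamma$ the integral vanishes, and $h'(\bar\gamma)=\lambda_2+\Lambda-2s=0$. Since $h$ is strictly concave, it is negative everywhere else, a contradiction. Thus $\gamma_k$ converges, and so does $\rho_k$.

**f) The limit.** Let $\gamma,s,\rho$ be the limits of $\gamma_k,s_k,\rho_k$, and let $\pi$ be a weak limit point of $(\pi_k)$. Taking $\lambda'=\lambda''$ in (13) gives $\rho\ge\max(|s-\lambda_2|,|s-\Lambda|)$. But $\pi$ is carried by $[\lambda_2,\Lambda]$, and $\int(\lambda-s)^2d\pi=\rho^2$. Hence

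$$\rho=\max(|s-\lambda_2|,\,|s-\Lambda|), \tag{15}$$

and $\pi$ is carried by the endpoint or endpoints farthest from $s$.

Put $\gamma^*=(\lambda_2+\Lambda-2\lambda_1)/(2\theta)$, so that $2s-\lambda_2-\Lambda=2\theta(\gamma-\gamma^*)$. If $\gamma>\gamma^*$, then $\pi=\delta_{\lambda_2}$ and $\gamma=\lambda_2$. If $\gamma<\gamma^*$, then $\pi=\delta_\Lambda$ and $\gamma=\Lambda$. Otherwise $\gamma=\gamma^*\in[\lambda_2,\Lambda]$. In each case $\gamma=g$. ∎

**6.** We write out Theorem 4 for the two processes of (¹), assuming that the process does not terminate and that $\lambda_1=m$, $\Lambda=M$. Denote the limit (11) by $q_\infty$.

For the first process ($\theta=1/2$),

$$(\lim\gamma_k,\ q_\infty)=\begin{cases}\Bigl(M,\ \dfrac{M}{M+2m}\Bigr), & \lambda_2\ge2m,\\[2ex] \Bigl(M+\lambda_2-2m,\ 1-\dfrac{2m}{M+\lambda_2}\Bigr), & \lambda_2\le2m\le M,\\[2ex] \Bigl(\lambda_2,\ \dfrac{\lambda_2}{\lambda_2+2m}\Bigr), & M\le2m.\end{cases}$$

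Thus $\gamma_k\to M$ if and only if $\lambda_2\ge2m$ or $\lambda_2=M$. Even when this condition fails, (15) gives $s_k+\rho_k\to M$ provided that $M\ge2m$. Computing $\rho_k=\|(A-s_kI)\Delta_k\|/\|\Delta_k\|$ requires no further application of $A$.

For the second process ($\theta=1$),

$$\lim\gamma_k=\max\Bigl(\lambda_2,\ \frac{M+\lambda_2}2-m\Bigr),\qquad q_\infty=1-\frac{2m}{\max(2m+2\lambda_2,\ M+\lambda_2)}.$$

The worst-case ratio $M/(M+m)$ is therefore the limiting ratio only when $\lambda_2=M$.

Finally, if $m$ is not isolated in $K_0$ and $M\ge3m$, both processes have $q_\infty=(M-m)/(M+m)$, the Kantorovich ratio of steepest descent.
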